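# The power of Bergsma's covariance test in large samples: exact monotonicity under normality, bias, and the choice of estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Kappara, Bose and Bhattacharjee showed that Bergsma's covariance $\kappa$, a multiple of the squared distance covariance, grows with the dependence parameter in the bivariate normal and Gumbel's bivariate exponential families. They also simulated the powers of three estimators, $\hat\kappa$, $\tilde\kappa$ and $\kappa^*$. We study the exact power functions of the corresponding full permutation tests. The estimators $\hat\kappa$ and $\kappa^*$ give the same test, the usual distance covariance test.

For every level there is an $n_0$ such that, for each sample size $n\ge n_0$, the power of this test under bivariate normality is strictly increasing in the absolute correlation on all of $[0,1]$. For normal vectors with fixed nonsingular marginal covariance matrices, all three tests are exactly unbiased for large $n$. They also attain the best exponential rate of type II error at each nonsingular normal alternative. We do not compute $n_0$.

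For smooth bivariate families with a product score and fixed continuous marginals having an exponential moment, we find the limiting slope of the power at independence and the $n^{-1/2}$ difference between the local powers. In Gumbel's family all three tests are biased at each sufficiently small level, once $n$ is large. At every level and each local alternative, $\tilde\kappa$ is eventually more powerful than $\hat\kappa$ and $\kappa^*$ in Gumbel's family, and less powerful in the bivariate chi-square family.

## 1 Introduction

Bergsma (2006) measured the dependence between real random variables by
$$\kappa=\iint[F_{12}(x,y)-F_1(x)F_2(y)]^2\,dx\,dy .$$
This is one quarter of the squared distance covariance of Székely, Rizzo and Bakirov (2007). Kappara, Bose and Bhattacharjee (2022) added an estimator $\kappa^*$ to Bergsma's $\hat\kappa$ and $\tilde\kappa$, and showed that the three have the same limit laws up to centering. They also showed that $\kappa$ grows with the dependence parameter in two parametric families. Their simulated powers grow as well, but differ between the estimators in a way that the limit laws do not explain. This raises two questions. Does more dependence give more power? And which estimator should be used?

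For classical normal-theory tests, monotonicity of the power follows from convexity of the acceptance region (Anderson, 1955; Anderson and Das Gupta, 1964). The statistic $\hat\kappa$ is not convex in the observations. For tests of its kind, the literature gives consistency (Székely et al., 2007; Rindt et al., 2020) and limiting local power (Neuhaus, 1976; Gregory, 1977; Shi et al., 2022; Baringhaus and Grübel, 2026). These results do not give monotonicity, or even unbiasedness, at any sample size. Close to independence, the difference between power and level is smaller than the approximation error. Far from independence, so is the type II error. Quadratic tests can in fact be biased (Thompson, 1966). We know of no earlier exact monotonicity theorem for the distance covariance test.

In Section 2 we set up the permutation tests and show that two of the three coincide.

In Section 3 we treat normal data at a fixed level. Theorem 1 gives strict monotonicity of the power of the $\hat\kappa$ test over the whole bivariate normal family, for all large $n$. Theorem 2 treats vectors with fixed nonsingular marginal covariances. For large $n$ it gives exact unbiasedness, and monotonicity along rays while the canonical correlations stay away from one. It also gives the optimal type II error exponent. Optimal exponents of this kind are known for other omnibus tests; see Nikitin (1995) and Zhu et al. (2021).

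In Section 4 we obtain second-order results for smooth families with a product score and fixed, continuous, light-tailed marginals (Theorem 3). We then determine the signs of the second-order terms in examples (Theorem 4). Gumbel's family shows that monotonicity of $\kappa$ does not imply monotonicity of the power.

Section 5 discusses what remains open. Appendix A collects background on random permutations.

## 2 Bergsma's covariance and its permutation tests

### 2.1 The three tests

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. in $\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $n\ge4$. We write $\operatorname{av}$ for an average over indices running from $1$ to $n$. For $Z_1,Z_2$ i.i.d. with law $F$, let
$$h_F(z_1,z_2)=-\tfrac12\mathbb E\big(|z_1-z_2|-|z_1-Z_2|-|Z_1-z_2|+|Z_1-Z_2|\big).$$
Then $\kappa=\mathbb E[h_{F_1}(X_1,X_2)h_{F_2}(Y_1,Y_2)]$. Put $A_{1i}=\operatorname{av}_k|X_i-X_k|$ and $B_1=\operatorname{av}_iA_{1i}$, and define $A_{2i},B_2$ in the same way from the $Y_i$. The estimators are as follows.

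- $\hat\kappa$ is the value of $\kappa$ at the empirical distribution.
- $\tilde\kappa$ is the average over $i\ne j$ of the product of $-\frac12\big(|X_i-X_j|-\frac n{n-1}(A_{1i}+A_{1j}-B_1)\big)$ and its analogue for $Y$.
- $\kappa^*=\frac14(U_{12}+U_1U_2-2U_3)$. Here $U_1,U_2,U_{12},U_3$ are the averages over distinct indices of $|X_i-X_j|$, $|Y_i-Y_j|$, $|X_i-X_j||Y_i-Y_j|$ and $|X_i-X_j||Y_i-Y_k|$.

Fix $\alpha\in(0,1)$. Let $\mathbb P^\sigma$ and $\mathbb E^\sigma$ refer to the data $(X_i,Y_{\sigma(i)})$, where $\sigma$ is a uniform random permutation and the observations are held fixed. The critical value of a statistic $T$ is the least $q$ with $\mathbb P^\sigma(T>q)\le\alpha$. The *permutation test* $\phi$ rejects if $T>q$, and randomizes at $T=q$ so that $\mathbb E^\sigma\phi=\alpha$. Its level is exactly $\alpha$ under every product law.

Euclidean space admits a map $\Psi$ into a Hilbert space with $\Psi(0)=0$ and $\|\Psi(x)-\Psi(x')\|^2=|x-x'|$. On the line we take $\Psi(x')-\Psi(x)=1_{(x,x']}\in L^2(\mathbb R)$ for $x<x'$. Let $a_i$ and $b_i$ be $\Psi(X_i)$ and $\Psi(Y_i)$, centered at their sample means. Then $\langle a_i,a_j\rangle=h_{\hat F_1}(X_i,X_j)$, where $\hat F_1$ is the empirical law, and $\|a_i\|^2=A_{1i}-B_1/2$. Define
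$$W=\frac1{\sqrt n}\sum_ia_i\otimes b_i,\qquad D=\frac1{\sqrt n}\sum_i(A_{1i}-B_1)(A_{2i}-B_2),\qquad T_\omega=\|W\|^2-\frac{\omega D}{\sqrt n}.$$
In particular $T_0=n\hat\kappa$. Write $\|\mathbf X\|^2=\sum_i|X_i|^2$.

**Lemma 1.**

(i) *Both $\hat\kappa$ and $\kappa^*$ give the permutation test of $T_0$. The estimator $\tilde\kappa$ gives that of $T_{\omega_n}$, where $\omega_n=n(2n-1)/(2(n-1)^2)$.*

(ii) *Let $0\le\omega\le2$. If the test of $T_\omega$ has $\phi<1$, then*
$$n\hat\kappa\le\frac{B_1B_2}{2\alpha}+\omega\operatorname{av}_i\|a_i\|^2\|b_i\|^2\le\frac{C_\alpha}{n}\|\mathbf X\|\|\mathbf Y\|.\tag{2.1}$$

*Proof.* Let $G_2=\sum_{i,j}|X_i-X_j||Y_i-Y_j|$ and $G_3=n^2\sum_iA_{1i}A_{2i}$. Note that $U_3=(G_3-G_2)/(n(n-1)(n-2))$. Up to additive terms that do not depend on the pairing, expansion gives
$$4\hat\kappa=\frac{G_2-2G_3/n}{n^2},\qquad4\kappa^*=\frac{G_2-2G_3/n}{(n-1)(n-2)},\qquad4\tilde\kappa=\frac{G_2-2nG_3/(n-1)^2}{n(n-1)},$$
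and $G_3=n^{5/2}D$. This proves (i).

In the same sense, $T_\omega$ equals $T_0-\omega\operatorname{av}_i\|a_i\|^2\|b_i\|^2$, which is at most $T_0$. By (A1) of the Appendix, $\mathbb E^\sigma T_0=\frac n{n-1}B_1B_2/4$. Markov's inequality now gives the first bound in (2.1). The second follows from $A_{1i}\le|X_i|+\operatorname{av}_k|X_k|$ and the Cauchy–Schwarz inequality. ∎

We denote the two tests by $\hat\phi$ and $\tilde\phi$, and their powers by $\hat\beta_n$ and $\tilde\beta_n$. The symbols $\phi$ and $\beta_n$ stand for either. Both tests are invariant under translation, rescaling and change of sign of each variable. We use only that $\omega_n\in[0,2]$ and $\omega_n\to1$. So the results for $\tilde\kappa$ also hold for the unbiased estimator of Székely and Rizzo (2014), which has $\omega_n=n/(n-2)$.

### 2.2 The limiting test

Let $F_1,F_2$ be normal, or be continuous laws on the line with all moments finite. Write $\mathbb E_0$ for expectation under independence. Let $\gamma_\mu$ and $\xi_\mu$ be the positive eigenvalues and the orthonormal eigenfunctions of the kernel $h_{F_1}h_{F_2}$ on $L^2(F_1\otimes F_2)$. They are products of those of $h_{F_1}$ and $h_{F_2}$, so $\mu$ is a double index. There are infinitely many of them, and $\sum\gamma_\mu<\infty$.

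Given a square integrable score $s$, put $s_\mu=\mathbb E_0[s\xi_\mu]$. With $N_\mu$ i.i.d. standard normal, let
$$Q_\tau=\sum_\mu\gamma_\mu(N_\mu+\tau s_\mu)^2.$$
Its characteristic function
$$\varphi_\tau(t)=\varphi_0(t)\exp\Big(\tau^2\sum_\mu\frac{\mathrm it\gamma_\mu s_\mu^2}{1-2\mathrm it\gamma_\mu}\Big)\tag{2.2}$$
decays faster than any power of $|t|$. Let $c_\alpha$ be the upper $\alpha$ quantile of $Q_0$.

Let $E,E'$ be further independent $\chi_2^2$ variables. Write $p_\mu(\cdot\,;\tau)$ for the density of $Q_\tau+\gamma_\mu E$, and $p_{\mu\nu}$ for that of $Q_0+\gamma_\mu E+\gamma_\nu E'$. These densities are uniformly bounded. Since $\sum s_\mu^2<\infty$, the laws of $Q_\tau$ and $Q_0$ are equivalent, so $\mathbb P(Q_\tau<c_\alpha)>0$. Hence all these densities are positive at $c_\alpha$. So is the density of $Q_0$.

## 3 Power under normality

**Theorem 1.** *For every $\alpha\in(0,1)$ there is an $n_0(\alpha)$ with the following property. If $n\ge n_0(\alpha)$ and the observations are bivariate normal with correlation $\theta$, then $\hat\beta_n$ is a strictly increasing function of $|\theta|\in[0,1]$.*

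For jointly normal vectors, let $\Sigma_1,\Sigma_2,\Sigma_{12}$ be the covariance blocks. Let $\theta=\theta_1\ge\theta_2\ge\cdots\ge0$ be the canonical correlations. Write $\dot\beta_n$ for the derivative of $\beta_n(t\Sigma_{12})$ at $t=1$.

**Theorem 2.** *Fix $\alpha\in(0,1)$, positive definite $\Sigma_1,\Sigma_2$, and $\theta_*\in(0,1)$. There is an $n_0$, depending only on these, such that both tests satisfy the following for jointly normal data.*

(i) *If $n\ge n_0$, then $\beta_n>\alpha$ for every $\Sigma_{12}\ne0$.*

(ii) *If $n\ge n_0$ and $0<\theta\le\theta_*$, then $\dot\beta_n>0$.*

(iii) *For every $\varepsilon>0$ there is a $C$ such that, for all $n\ge4$ and $\theta\le\theta_*$,*
$$1-\alpha\le\frac{1-\beta_n}{\prod_j(1-\theta_j^2)^{(n-1)/2}}\le Ce^{\varepsilon n\theta^2}.$$

**Remark 3.1.** By (iii), the type II error at a fixed nonsingular alternative has exponent $-\frac12\sum_j\log(1-\theta_j^2)$. This is the relative entropy of the product law $\mathbb P_*$ of Section 3.2 with respect to the alternative. By Stein's lemma, no sequence of level $\alpha$ tests of independence has a larger exponent.

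We treat three ranges of $\theta$ separately, and take the means to be zero.

### 3.1 Weak dependence

**Lemma 2.** *Fix $\tau_0>0$. For all large $n$, we have $\dot\beta_n>0$ whenever $0<\theta\le\tau_0/\sqrt n$.*

*Proof.* By compactness it suffices to consider matrices $M_n\to M$ with largest canonical correlation one. Put $f_n(\tau)=\beta_n(\tau M_n/\sqrt n)$. We must show that $f_n'>0$ on $(0,\tau_0]$ for large $n$.

The score is $s(x,y)=x^\top\Sigma_1^{-1}M\Sigma_2^{-1}y$. Under independence, $W$ differs by $o_P(1)$ from the i.i.d. sum obtained by centering at the population means. By Lemma 10 in the Appendix, $q\to c_\alpha$ and $T_\omega-T_0\to0$ in probability. The Hilbert space central limit theorem and Le Cam's third lemma give
$$f_n(\tau)\to f(\tau):=\mathbb P(Q_\tau>c_\alpha).$$
Differentiating the inversion formula for (2.2) gives
$$f'(\tau)=2\tau\sum_\mu\gamma_\mu s_\mu^2\,p_\mu(c_\alpha;\tau).$$
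By the Fourier representation of the distance (Székely et al., 2007, Lemma 1), $\sum\gamma_\mu s_\mu^2$ is a positive multiple of
$$\iint\big|\mathbb E_0[s\,e^{\mathrm i(t_1\cdot X+t_2\cdot Y)}]\big|^2\,\frac{dt_1\,dt_2}{|t_1|^{d_1+1}|t_2|^{d_2+1}}.$$
This is positive because $s\ne0$. So $f'(\tau)/\tau$ extends to a positive continuous function on $[0,\tau_0]$.

Let $l$ be the log-likelihood of the sample as a function of $\tau$. Then $|f_n'''|\le\mathbb E|l'''+3l'l''+l'^3|$, which is bounded uniformly on $[-\tau_0,\tau_0]$ for large $n$. By the Arzelà–Ascoli theorem, $f_n\to f$ in $C^2$. Sign invariance makes $f_n$ even, so $f_n'(0)=0$. Therefore
$$\frac{f_n'(\tau)}\tau=\int_0^1f_n''(w\tau)\,dw\to\frac{f'(\tau)}\tau$$
uniformly on $(0,\tau_0]$. ∎

### 3.2 Intermediate dependence

By Theorem 1 of Székely et al. (2007), $\hat\kappa$ is a constant multiple of
$$\iint|\hat\varphi_{12}(t_1,t_2)-\hat\varphi_1(t_1)\hat\varphi_2(t_2)|^2\,\frac{dt_1\,dt_2}{|t_1|^{d_1+1}|t_2|^{d_2+1}},$$
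where the $\hat\varphi$ are empirical characteristic functions. Let $x_i$ and $y_i$ be the images of $X_i$ and $Y_i$ under invertible linear maps. For smooth compactly supported $f_1,f_2$, Fourier inversion and the Cauchy–Schwarz inequality bound the sample covariance:
$$|\operatorname{cov}_n(f_1(x),f_2(y))|\le C\sqrt{\hat\kappa}.\tag{3.1}$$
Here $C$ depends only on $f_1,f_2$ and on bounds for the maps and their inverses.

Now let $\theta\le\theta_*$. Pass to canonical variables, and divide both members of the $j$th canonical pair by $(1-\theta_j^2)^{1/2}$. Call the resulting observations $(x_i,y_i)$. The maps involved and their inverses are uniformly bounded. Let $\mathbb P_*$ be the law under which all coordinates of the $x_i$ and $y_i$ are independent standard normal. Relative to it, the $j$th pair of an observation has density $(1-\theta_j^2)^{1/2}e^{\theta_jx_{ij}y_{ij}}$. Put
$$S_j=\sum_i(x_{ij}-\bar x_j)(y_{ij}-\bar y_j),\qquad V_j=\sum_i\big[(x_{ij}-\bar x_j)^2+(y_{ij}-\bar y_j)^2\big],\qquad S=\sum_j\theta_jS_j.$$
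The test depends only on the centered sample, which is equivalent to $n-1$ independent observations. Hence
$$1-\beta_n=\prod_j(1-\theta_j^2)^{(n-1)/2}\;\mathbb E_*[(1-\phi)e^S].\tag{3.2}$$
Since $\mathbb P_*$ is a null distribution and $\phi$ is sign invariant,
$$\mathbb E_*[(1-\phi)e^S]=\mathbb E_*[(1-\phi)\cosh S]\ge1-\alpha.\tag{3.3}$$

Without the factor $1-\phi$, the logarithm of this expectation would be of order $n\theta^2$. The next lemma shows that acceptance removes almost all of it.

**Lemma 3.** *Let $r\ge1$ satisfy $r\theta_*<1$, and let $\varepsilon>0$. There is a $C$ such that, for all $n\ge4$ and $\theta\le\theta_*$,*
$$\log\mathbb E_*[(1-\phi)e^{rS}]\le\varepsilon n\theta^2+C.$$

*Proof.* Let $g_K(z)=z\chi(|z|/K)$, where $\chi$ is smooth, takes values in $[0,1]$, equals one on $[0,1]$ and vanishes on $[2,\infty)$. Let $\Theta$ be the $d_2\times d_1$ diagonal matrix with entries $r\theta_j$. Put
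$$e_i=\Theta(x_i-\bar x),\qquad e_i'=\Theta\big(g_K(x_i)-\operatorname{av}_kg_K(x_k)\big).$$
With a second truncation level $K'$, write $rS=I_1+I_2+I_3$, where
$$I_1=\sum_i(e_i-e_i')\cdot y_i,\qquad I_2=\sum_ie_i'\cdot(y_i-g_{K'}(y_i)),\qquad I_3=\sum_ie_i'\cdot g_{K'}(y_i).$$
Choose $w>1$ with $wr\theta_*<1$, and let $w'$ satisfy $1/w+2/w'=1$. We apply Hölder's inequality with exponents $w,w',w'$.

For $I_1$, integrate out the $y_i$ and use that centering reduces a sum of squares:
$$\mathbb E_*e^{wI_1}\le\Big(\mathbb E_*\exp\big(\tfrac12w^2r^2\theta^2|x_1|^21\{|x_1|>K\}\big)\Big)^n.$$
The inner expectation is convex in $\theta^2$ and equals one at $\theta=0$. At $\theta=\theta_*$ it tends to one as $K\to\infty$. So we may fix $K$ with $\mathbb E_*e^{wI_1}\le e^{\varepsilon n\theta^2}$.

For $I_2$, note that $|e_i'|\le4Kr\theta\le4K$ and that $z=y_1-g_{K'}(y_1)$ has mean zero. Conditioning on the $x_i$ gives
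$$\mathbb E_*e^{w'I_2}\le\Big(1+(4Krw'\theta)^2\,\mathbb E_*\big[|z|^2e^{4Kw'|z|}\big]\Big)^n.$$
Fix $K'$ so large that this is at most $e^{\varepsilon n\theta^2}$.

Finally, $I_3=nr\sum_j\theta_j\operatorname{cov}_n(g_K(x)_j,g_{K'}(y)_j)$. Where $\phi<1$, (3.1) and (2.1) give $|I_3|\le C\theta R$, with $R^2=\|\mathbf x\|^2+\|\mathbf y\|^2$. By Gaussian concentration,
$$\log\mathbb E_*e^{w'C\theta R}\le C'(\theta\sqrt n+\theta^2)\le\varepsilon n\theta^2+C''.$$
Combining the three bounds proves the lemma. ∎

**Lemma 4.** *There is a $\tau_0$ such that $\dot\beta_n>0$ whenever $n\ge4$ and $\tau_0/\sqrt n\le\theta\le\theta_*$.*

*Proof.* Let $\mathbb E_\dagger$ be expectation under the law proportional to $(1-\phi)e^S\,d\mathbb P_*$. Differentiate the normal density of the centered sample with the original data held fixed, and then change to the variables $(x_i,y_i)$. This gives
$$-\frac{\dot\beta_n}{1-\beta_n}=-(n-1)\sum_j\frac{\theta_j^2}{1-\theta_j^2}+\mathbb E_\dagger J,\tag{3.4}$$
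where
$$J=\sum_j\frac{\theta_j}{1-\theta_j^2}\Big[(1+\theta_j^2)S_j-\theta_j\big(V_j-2(n-1)\big)\Big].$$
Under $\mathbb P_*$, $J$ is a centered Gaussian quadratic form with $O(n)$ eigenvalues, each of size $O(\theta)$. So there is a $C_1$ with $\log\mathbb E_*e^{tJ}\le C_1t^2n\theta^2$ for $|t|\le1/C_1$.

Take conjugate exponents $r,r'>1$ with $r\theta_*<1$, and put $t=1/(4C_1r')$. Jensen's inequality, (3.3) and Hölder's inequality give
$$t\,\mathbb E_\dagger J\le\log\mathbb E_\dagger e^{tJ}\le\frac1r\log\mathbb E_*[(1-\phi)e^{rS}]+C_1r't^2n\theta^2-\log(1-\alpha).$$
By Lemma 3 with $\varepsilon=t/4$, we get $\mathbb E_\dagger J\le n\theta^2/2+C$. The right side of (3.4) is therefore at most $-n\theta^2/4+C$. ∎

### 3.3 Nearly perfect dependence

Here $d_1=d_2=1$ and the test is $\hat\phi$.

**Lemma 5.** *There is an $r_0\in(0,1)$, depending only on $\alpha$, such that the following hold for all large $n$. If $\hat\phi<1$, then the sample correlation $r$ satisfies $|r|\le r_0$. Moreover, $\hat\beta_n'(\theta)>0$ for $r_0<\theta<1$.*

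*Proof.* Standardize both samples to mean zero and variance one. Then $B_1,B_2\le\sqrt2$, and both ranges are at most $\sqrt{2n}$. Suppose that $\hat\phi<1$. By sign invariance we need only consider $r\ge1/2$.

Hoeffding's formula $r=\iint(\hat F_{12}-\hat F_1\hat F_2)$, the Cauchy–Schwarz inequality and (2.1) give
$$\tfrac14\le r^2\le2n\hat\kappa\le B_1B_2/\alpha.$$
Hence $B_1\ge b:=\alpha/6$.

Let $g$ clip its argument to $[-1/b,1/b]$. Since $|x-g(x)|\le bx^2/4$, we have $\operatorname{av}_{ij}|g(X_i)-g(X_j)|\ge b/2$. So the sample variance of $g(X)$ is at least $b^2/8$. By Hoeffding's formula again, this variance is at most $(2/b)\,\hat\kappa(X,X)^{1/2}$. Thus
$$\|\operatorname{av}_ia_i\otimes a_i\|=\hat\kappa(X,X)^{1/2}\ge b^3/16.$$
Also $\operatorname{av}_i\|a_i\|^2\le1$ and $\operatorname{av}_i\|a_i-b_i\|^2\le\operatorname{av}_i|X_i-Y_i|\le(2-2r)^{1/2}$. Therefore
$$(\alpha n)^{-1/2}\ge\hat\kappa^{1/2}=\|\operatorname{av}_ia_i\otimes b_i\|\ge b^3/16-(2-2r)^{1/4}.$$
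This proves the first assertion.

By scale invariance, $\hat\phi$ in (3.2) is a function of the $(x_i,y_i)$ that does not involve $\theta$. So
$$\frac{d}{d\theta}\log(1-\hat\beta_n)=-\frac{(n-1)\theta}{1-\theta^2}+\mathbb E_\dagger S_1.$$
Scale invariance also shows that $V_1-2\theta S_1$ keeps its $\chi^2_{2(n-1)}$ law under $\mathbb E_\dagger$. On the acceptance region $V_1\ge2S_1/r_0$. Hence
$$\mathbb E_\dagger S_1\le\frac{(n-1)r_0}{1-\theta r_0}<\frac{(n-1)\theta}{1-\theta^2}\qquad\text{for }\theta>r_0.\qquad∎$$

### 3.4 Proofs of the theorems

*Proof of Theorem 2.* Part (ii) follows from Lemmas 4 and 2. Part (iii) follows from (3.2), (3.3) and Lemma 3 with $r=1$. For $\theta\le1/2$, part (i) follows by integrating (ii), with $\theta_*=1/2$, along a ray.

For $1/2\le\theta\le1$, use the canonical variables without rescaling. Fix $K$ so large that the first coordinates of $g_K(x)$ and $g_K(y)$ have covariance at least $1/4$ for all such laws. By Chebyshev's inequality and (3.1), $\hat\kappa$ exceeds a positive constant with probability tending to one uniformly. The right side of (2.1) has bounded mean. So $\beta_n\to1$ uniformly on this range. ∎

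*Proof of Theorem 1.* By invariance, the power depends only on $|\theta|$. Theorem 2(ii) with $\theta_*=r_0$ and Lemma 5 give a positive derivative on $(0,1)$. Finally, $\hat\beta_n(1)=1$ by Lemma 5. ∎

## 4 Second-order behavior of $\hat\kappa$, $\tilde\kappa$ and $\kappa^*$

The proof of Lemma 2 used that the power is even in $\theta$. We now drop this symmetry. Call a family $\{P_\theta:0\le\theta\le\theta_0\}$ of laws on $\mathbb R^2$ *regular* if it satisfies the following conditions.

- The marginals $F_1,F_2$ do not depend on $\theta$ and are continuous. Also $\mathbb Ee^{c|X|}+\mathbb Ee^{c|Y|}<\infty$ for some $c>0$, and $P_0=F_1\otimes F_2$.
- The function $\ell_\theta=\log(dP_\theta/dP_0)$ is $C^3$ in $\theta$. Its first three derivatives are bounded by a fixed polynomial in $|x|+|y|$.
- The score at zero is $s(x,y)=u(x)v(y)$, where $u,v$ are continuous, polynomially bounded and have mean zero.

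Put $I=\mathbb E_0s^2$ and $\delta_\nu=\mathbb E_0[h_{F_1}(X,X)h_{F_2}(Y,Y)\xi_\nu]$.

**Theorem 3.** *For a regular family and every $\alpha\in(0,1)$, the following hold as $n\to\infty$.*

(i) *The slopes $\hat\beta_n'(0+)$ and $\tilde\beta_n'(0+)$ converge respectively to*
$$\hat L=\sum_\mu\gamma_\mu\Big(\sum_\nu s_\nu\,\mathbb E_0[\xi_\mu^2\xi_\nu]\,p_{\mu\nu}(c_\alpha)\Big),\qquad\tilde L=\hat L-\sum_\nu s_\nu\delta_\nu\,p_\nu(c_\alpha;0).$$

(ii) *For every $\tau>0$,*
$$\sqrt n\Big[\hat\beta_n\Big(\frac\tau{\sqrt n}\Big)-\tilde\beta_n\Big(\frac\tau{\sqrt n}\Big)\Big]\to\Lambda(\tau):=\tau\sum_\nu s_\nu\delta_\nu\,p_\nu(c_\alpha;\tau).$$

**Remark 4.1.** Since $\beta_n(0)=\alpha$ exactly, a negative limit in (i) means that the test is biased for every large $n$.

### 4.1 Smoothness of the permutation distribution

Let $\Omega_n$ be the event that all observations are at most $\log^2n$ in absolute value, and that $\sup|\hat F_k-F_k|\le n^{-1/3}$ for $k=1,2$. By the tail condition and the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\Omega_n^c)$ is smaller than any power of $n$, under every $P_\theta$.

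Along any sequence of samples from $\Omega_n$, the empirical marginals converge weakly and their moments of each order stay bounded. So Lemma 10 applies. We work along an arbitrary such sequence. All bounds and limits for $\mathbb E^\sigma$ below are thus uniform over $\Omega_n$.

Let $u_i,v_j$ be $u(X_i),v(Y_j)$ centered at their sample means, and put $Z=n^{-1/2}\sum_iu_iv_{\sigma(i)}$. For an array $\zeta$ with zero row and column sums, write $[\zeta]=n^{-1/2}\sum_i\zeta_{i\sigma(i)}$. Since $\sigma\circ(ik)$ is again uniform, every function $G$ of $\sigma$ satisfies
$$\mathbb E^\sigma\big([\zeta]G\big)=\sqrt n\,\mathbb E^\sigma\operatorname{av}_{ik}\zeta_{i\sigma(k)}\big(G(\sigma\circ(ik))-G(\sigma)\big).\tag{4.1}$$
This is the transposition coupling of Stein's method; compare Bolthausen (1984).

Apply (4.1) with $[\zeta]=Z$ and $G=e^{\tau Z}$. Since the empirical fourth moments are bounded, we get $|\mathbb E^\sigma Ze^{\tau Z}|\le C|\tau|\,\mathbb E^\sigma e^{\tau Z}$ for bounded $\tau$ and large $n$. The same argument applies to $D$. Hence, for each real $\tau$,
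$$\mathbb E^\sigma e^{\tau Z}+\mathbb E^\sigma e^{\tau D}=O(1).\tag{4.2}$$

The next proof uses the symmetrization device of Götze (1979) within orthogonal blocks.

**Lemma 6.** *Fix $\tau\in\mathbb R$ and $m\ge1$. For large $n$, $V\in\{1,Z,D\}$, $\omega\in[0,2]$ and $|t|\le n^{2/3}$,*
$$\big|\mathbb E^\sigma[Ve^{\tau Z}e^{\mathrm itT_\omega}]\big|\le C(1+|t|)^{-m}.$$

*Proof.* By (4.2) we may assume $|t|\ge1$. Take an integer $K\ge8m+1$. Choose disjoint compact intervals $I_1^-<I_1^+<\dots<I_K^-<I_K^+$ of positive $F_1$-probability, and $J^-<J^+$ of positive $F_2$-probability. For each $r\le K$, form a block of $\lfloor cn\rfloor$ disjoint pairs $(i,k)$ with $X_i\in I_r^-$ and $X_k\in I_r^+$. Here $c>0$ is a small constant that may change from line to line.

Call a pair *good* if one of $Y_{\sigma(i)},Y_{\sigma(k)}$ lies in $J^-$ and the other in $J^+$. By (A3), every block has at least $cn$ good pairs, except on an event of exponentially small probability. That event is negligible by (4.2).

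Condition on $\sigma$ up to swaps within good pairs. Let $\epsilon_e$ equal one if the good pair $e$ is concordant, and zero otherwise. These variables are independent and uniform, and
$$W=W_0+n^{-1/2}\sum_e\epsilon_e\Delta_e,$$
where $\Delta_e$ is the indicator of the rectangle spanned by the pair. The overlap area $\langle\Delta_e,\Delta_{e'}\rangle$ is zero across blocks, and lies between two positive constants within a block.

Both $Z$ and $D$ are affine in the $\epsilon_e$, with coefficients $O(n^{-1/2})$. Tilt the conditional law by $e^{\tau Z}$, and write $\tilde{\mathbb E}$ for the tilted expectation. The $\epsilon_e$ remain independent, with means in $[1/3,2/3]$. Up to a constant, $T_\omega$ is a sum of independent terms $T^{(r)}$, one for each block.

Split the good pairs of block $r$ into sets $E_1,E_2$, each of size at least $cn$. Let $\epsilon'$ be an independent copy of $\epsilon$. The Cauchy–Schwarz inequality in the variables of $E_1$ gives
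$$|\tilde{\mathbb E}e^{\mathrm itT^{(r)}}|^2\le\tilde{\mathbb E}\prod_{e\in E_1}e^{-\frac49\sin^2\vartheta_e},\qquad\vartheta_e=\frac tn\sum_{e'\in E_2}\langle\Delta_e,\Delta_{e'}\rangle(\epsilon_{e'}-\epsilon'_{e'}).$$
By Jensen's inequality, the right side is at most $\max_e\tilde{\mathbb E}\exp(-cn\sin^2\vartheta_e)$.

Each $\vartheta_e$ is centered, with variance of order $t^2/n$. By the Berry–Esseen theorem, it falls in any interval of length $n^{-1/2}$ with probability $O(|t|^{-1}+n^{-1/2})$. Each period of $\sin^2$ therefore contributes at most this order to the expectation. Sum over the periods that meet $[-|t|^{1/2},|t|^{1/2}]$, and use Chebyshev's inequality outside. This gives
$$|\tilde{\mathbb E}e^{\mathrm itT^{(r)}}|^2\le C|t|^{1/2}(|t|^{-1}+n^{-1/2})+C|t|/n\le C|t|^{-1/4}.$$

Finally, $V-\tilde{\mathbb E}V$ is a sum of $K$ terms of bounded variance, each depending on one block. So
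$$|\tilde{\mathbb E}Ve^{\mathrm itT_\omega}|\le C(1+\tilde{\mathbb E}|V|)\,|t|^{-(K-1)/8}.$$
Undo the tilting and the conditioning, and apply (4.2). ∎

Put $\eta=n^{-3/5}$, and let $\Phi$ be the standard normal distribution function. If $\phi$ is the test of $T_\omega$, with critical value $q$, then
$$|\phi-\Phi((T_\omega-q)/\eta)|\le\exp\big(-(T_\omega-q)^2/(2\eta^2)\big).$$
For any real $q$, the mean of the right side is at most
$$\eta\int|\mathbb E^\sigma e^{\mathrm itT_\omega}|\,e^{-\eta^2t^2/2}\,dt=O(\eta).$$
Here and below, the Gaussian factor makes the range $|t|>n^{2/3}$ negligible. It follows that
$$\sup_q\mathbb P^\sigma(|T_\omega-q|\le w)\le C(w+\eta).\tag{4.3}$$
Since $\eta^{11/12}=o(n^{-1/2})$, Hölder's inequality and (4.2) also give
$$\mathbb E^\sigma\big[(1+|Z|)e^{\tau Z}\,|\phi-\Phi((T_\omega-q)/\eta)|\big]=o(n^{-1/2}).\tag{4.4}$$

### 4.2 The difference between the powers

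Because the marginals are fixed, every polynomial has bounded $P_\theta$-expectation. This justifies differentiating expectations in $\theta$. In particular, $\mathbb E_\theta\ddot\ell_0=-I+O(\theta)$.

*Proof of Theorem 3(ii).* Let $H_\tau(\omega,q)=\mathbb E^\sigma[e^{\tau Z-\tau^2I/2}\Phi((T_\omega-q)/\eta)]$. Then
$$-\sqrt n\,\partial_\omega H_\tau=\frac1{2\pi}\int e^{-\mathrm itq-\eta^2t^2/2}\,\mathbb E^\sigma\big[De^{\tau Z-\tau^2I/2}e^{\mathrm itT_\omega}\big]\,dt.$$
The same formula without the factor $D$ gives $-\partial_qH_\tau$.

By Lemma 10 and (4.2), the expectation in the integrand converges to its Gaussian counterpart. The exponential factor shifts each $N_\nu$ by $\tau s_\nu$, so the limit is
$$\tau\,\varphi_\tau(t)\sum_\nu\frac{s_\nu\delta_\nu}{1-2\mathrm it\gamma_\nu}.$$
Lemma 6 permits dominated convergence. Hence, as $n\to\infty$ and $q\to c_\alpha$, we have $-\sqrt n\,\partial_\omega H_\tau\to\Lambda(\tau)$, while $-\partial_qH_\tau$ tends to the density of $Q_\tau$ at $c_\alpha$. Both limits are uniform in $\omega\in[0,2]$.

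The critical values $\hat q,\tilde q$ of the two tests tend to $c_\alpha$. Both tests have conditional level $\alpha$, so (4.4) gives $H_0(0,\hat q)-H_0(\omega_n,\tilde q)=o(n^{-1/2})$. Now $\Lambda(0)=0$, and $Q_0$ has positive density at $c_\alpha$. So $\hat q-\tilde q=o(n^{-1/2})$. Using (4.4) again, we obtain
$$\sqrt n\,\mathbb E^\sigma\big[(\hat\phi-\tilde\phi)e^{\tau Z-\tau^2I/2}\big]\to\Lambda(\tau).\tag{4.5}$$
For large $n$, the tests can differ only when $|T_0-\hat q|\le(1+2|D|)/\sqrt n$. By (4.2), (4.3) and Hölder's inequality,
$$\mathbb E^\sigma\big[|\hat\phi-\tilde\phi|e^{\tau Z}\big]=O(n^{-2/5}).\tag{4.6}$$

By Taylor's theorem, the log-likelihood ratio of $P_{\tau/\sqrt n}^n$ to $P_0^n$ is $\tau Z-\tau^2I/2+\varepsilon_n$, with $Z$ taken at the observed pairing. The remainder $\varepsilon_n$ is the sum of three terms: $\tau\sqrt n\,\bar u\bar v$, where $\bar u,\bar v$ are the sample means of $u(X_i),v(Y_i)$; the term $\frac12\tau^2(\operatorname{av}_i\ddot\ell_0(X_i,Y_i)+I)$; and the third-order term. Each has $L^4$ norm $O(n^{-1/2})$ under both laws. So the event $\Omega_n'=\Omega_n\cap\{|\varepsilon_n|\le n^{-1/4}\}$ has probability $1-O(1/n)$ under both.

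By (4.6), dropping $\varepsilon_n$ on this event costs $O(n^{-1/4-2/5})$. Thus
$$\hat\beta_n-\tilde\beta_n=\mathbb E_0\big[(\hat\phi-\tilde\phi)e^{\tau Z-\tau^2I/2};\,\Omega_n'\big]+o(n^{-1/2}).$$
By (4.2) and Hölder's inequality, replacing $\Omega_n'$ by $\Omega_n$ costs $O(n^{-3/4})$. Under $P_0^n$, the pairing is uniform given the two unordered samples. So (4.5) completes the proof. ∎

### 4.3 The slope at independence

Write $O^*(w_n)$ for a quantity whose $L^k(\mathbb P^\sigma)$ norm is at most $C_k((1+|t|)\log n)^Cw_n$ for every $k$. By (A3), $\|W\|=O^*(1)$.

Put $z_{ij}=a_i\otimes b_j$ and $\Gamma_n=\operatorname{av}_{ij}z_{ij}\otimes z_{ij}$. Extend inner products bilinearly to complex vectors. On arrays with zero row and column sums, define
$$(\mathcal K\zeta)_{ij}=\operatorname{av}_{kl}\zeta_{kl}\langle z_{kl},z_{ij}\rangle,\qquad R_t=(1-2\mathrm it\mathcal K)^{-1}.$$
Since $\mathcal K$ is self-adjoint, $R_t$ does not increase $\operatorname{av}|\zeta|^2$.

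**Lemma 7.** *Let $\zeta=R_t(u_iv_j)$, and put*
$$m_n(t,\omega)=\operatorname{av}_{ij}\zeta_{ij}\Big(\langle z_{ij},(1-2\mathrm it\Gamma_n)^{-1}z_{ij}\rangle-\omega\|z_{ij}\|^2\Big).$$
*Uniformly in $\omega\in[0,2]$,*
$$\sqrt n\,\mathbb E^\sigma[Ze^{\mathrm itT_\omega}]=\mathrm it\,m_n(t,\omega)\,\mathbb E^\sigma e^{\mathrm itT_0}+O^*(n^{-1/2}).$$

*Proof.* Call an array *tame* if it is a linear combination of products $f_ig_j$ of centered vectors with entries bounded by one, with coefficients of total modulus $O^*(1)$. For tame $\psi$, (A3) gives $[\psi]=O^*(1)$. Also $R_t\psi$ is tame, because $R_t\psi=\psi+2\mathrm it\mathcal KR_t\psi$ and $\langle z_{kl},z_{ij}\rangle=\langle a_k,a_i\rangle\langle b_l,b_j\rangle$.

The transposition $(ik)$ changes $W$ by $\Delta_{ik}/\sqrt n$, where $\Delta_{ik}=(a_i-a_k)\otimes(b_{\sigma(k)}-b_{\sigma(i)})$. For any tame $\psi$,
$$\operatorname{av}_{ik}\psi_{i\sigma(k)}\Delta_{ik}=\operatorname{av}_{ij}\psi_{ij}z_{ij}+O^*(1/n).\tag{4.7}$$
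To see this, take $\psi_{ij}=f_ig_j$ and expand $\Delta_{ik}$ into four terms. One gives the main term, and two vanish by centering. The fourth is $(\operatorname{av}_kg_{\sigma(k)}a_k)\otimes(\operatorname{av}_if_ib_{\sigma(i)})$, and each factor is $O^*(n^{-1/2})$. The same argument applies with a tame scalar array in place of $z$.

Let $G=e^{\mathrm itT_0}$. The transposition changes $G$ by
$$G\Big(\frac{2\mathrm it\langle W,\Delta_{ik}\rangle}{\sqrt n}+\frac{\mathrm it\|\Delta_{ik}\|^2-2t^2\langle W,\Delta_{ik}\rangle^2}n\Big)+O^*(n^{-3/2}).\tag{4.8}$$
Note also that $\langle W,\operatorname{av}_{ij}\psi_{ij}z_{ij}\rangle=[\mathcal K\psi]$.

For tame $\psi,\psi'$, apply (4.1) to the array $R_t\psi$ and the function $[\psi']G$, keeping the first-order terms. By (4.7),
$$\mathbb E^\sigma\big([R_t\psi][\psi']G\big)=\operatorname{av}(\psi'R_t\psi)\,\mathbb E^\sigma G+2\mathrm it\,\mathbb E^\sigma\big([\mathcal KR_t\psi][\psi']G\big)+O^*(n^{-1/2}).$$
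That is,
$$\mathbb E^\sigma\big([\psi][\psi']G\big)=\operatorname{av}(\psi'R_t\psi)\,\mathbb E^\sigma G+O^*(n^{-1/2}).\tag{4.9}$$

Next apply (4.1) to $\zeta$ and $G$, keeping both terms of (4.8). As $[\zeta]-2\mathrm it[\mathcal K\zeta]=Z$, we get
$$\sqrt n\,\mathbb E^\sigma[ZG]=\mathbb E^\sigma\big[G\big(\mathrm it\operatorname{tr}\mathcal N-2t^2\langle W,\mathcal NW\rangle\big)\big]+O^*(n^{-1/2}),$$
where $\mathcal N=\operatorname{av}_{ik}\zeta_{i\sigma(k)}\Delta_{ik}\otimes\Delta_{ik}$.

A transposition changes $\mathcal N$ by $O^*(1/n)$ in Hilbert–Schmidt norm, and changes its trace by $O^*(1/n)$. By (A3), we may replace $\mathcal N$ by its mean. Up to $O^*(1/n)$, this mean is
$$\operatorname{av}_{ijkl}\zeta_{ij}\big((a_i-a_k)\otimes(b_j-b_l)\big)^{\otimes2}=\operatorname{av}_{ij}\zeta_{ij}\,z_{ij}\otimes z_{ij}.$$
The equality holds because $a$, $b$ and the rows and columns of $\zeta$ are centered. By (4.9),
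$$\mathbb E^\sigma[G\langle W,z_{ij}\rangle^2]=\langle z_{ij},\Gamma_n(1-2\mathrm it\Gamma_n)^{-1}z_{ij}\rangle\,\mathbb E^\sigma G+O^*(n^{-1/2}).$$
This proves the lemma for $\omega=0$.

For general $\omega$, expanding $e^{-\mathrm it\omega D/\sqrt n}$ adds $-\mathrm it\omega\,\mathbb E^\sigma[ZDG]+O^*(n^{-1/2})$. The array that defines $D$ differs from $\|z_{ij}\|^2$ by functions of $i$ alone and of $j$ alone. So (4.9) gives the remaining term of $m_n$. ∎

*Proof of Theorem 3(i).* We have
$$\beta_n'(0+)=\mathbb E_0\Big[\phi\sum_iu(X_i)v(Y_i)\Big]=\sqrt n\,\mathbb E_0[\phi Z],$$
because $\mathbb E_0[\phi\,\bar u\bar v]=\alpha\,\mathbb E_0[\bar u\bar v]=0$. The event $\Omega_n^c$ is negligible. On $\Omega_n$, (4.4) and $\mathbb E^\sigma Z=0$ give
$$\sqrt n\,\mathbb E^\sigma[\phi Z]=\frac1{2\pi}\int e^{-\mathrm itq-\eta^2t^2/2}\,\frac{\sqrt n\,\mathbb E^\sigma[Ze^{\mathrm itT_\omega}]}{\mathrm it}\,dt+o(1).$$
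The integrand is bounded by $\sqrt n\,\mathbb E^\sigma|ZT_\omega|$, so the range $|t|\le1/n$ is negligible. For a small enough $\varepsilon>0$, the error in Lemma 7 contributes $o(1)$ on $1/n\le|t|\le n^\varepsilon$. The range $|t|>n^\varepsilon$ is negligible by Lemma 6 with $m>1/\varepsilon$.

By the Cauchy–Schwarz inequality, $|m_n|\le C$. Moreover,
$$\zeta_{ij}=u_iv_j+2\mathrm it\big\langle z_{ij},(1-2\mathrm it\Gamma_n)^{-1}\operatorname{av}_{kl}u_kv_lz_{kl}\big\rangle.$$
Since $\Gamma_n$ and the empirical averages converge, $m_n(t,\omega)$ tends to its population version
$$m(t,\omega)=\mathbb E_0\Big[\sum_\nu\frac{s_\nu\xi_\nu}{1-2\mathrm it\gamma_\nu}\;\sum_\mu\gamma_\mu\xi_\mu^2\Big(\frac1{1-2\mathrm it\gamma_\mu}-\omega\Big)\Big].$$
By Lemma 6 and dominated convergence, the slope tends to
$$\frac1{2\pi}\int e^{-\mathrm itc_\alpha}\varphi_0(t)\,m(t,\omega)\,dt,$$
with $\omega=0$ for $\hat\phi$ and $\omega=1$ for $\tilde\phi$. The sum over $\mu$ may be taken outside, because $\sum\gamma_\mu\xi_\mu^2=h_{F_1}(x,x)h_{F_2}(y,y)$ is square integrable. For fixed $\mu$, the sum over $\nu$ converges absolutely. Fourier inversion now gives $\hat L$ and $\tilde L$. ∎

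### 4.4 Examples

**Example 1.** The bivariate exponential law of Gumbel (1960) has survival function $e^{-x-y-\theta xy}$ for $x,y>0$. Here
$$\ell_\theta=\log\big(1+\theta(x+y-1)+\theta^2xy\big)-\theta xy,\qquad s=-(x-1)(y-1).$$

**Example 2.** The bivariate chi-square law is that of the squares of a standard normal pair with correlation $\sqrt\theta$. Here
$$\ell_\theta=-\tfrac12\log(1-\theta)-\frac{\theta(x+y)}{2(1-\theta)}+\log\cosh\frac{\sqrt{\theta xy}}{1-\theta},\qquad s=\tfrac12(x-1)(y-1).$$

Both families are regular with $\theta_0=1/2$. For the second, note that $w\mapsto\log\cosh\sqrt w$ has bounded derivatives of each positive order on $[0,\infty)$.

**Theorem 4.**

(i) *Fix $\alpha\in(0,1)$ and $\tau>0$. Then $\Lambda(\tau)<0$ in Example 1 and $\Lambda(\tau)>0$ in Example 2. So at $\theta=\tau/\sqrt n$ and for all large $n$, the permutation test of $\tilde\kappa$ is more powerful than that of $\hat\kappa$ and $\kappa^*$ in Example 1, and less powerful in Example 2.*

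(ii) *There is an $\alpha_0>0$ such that, in Example 1, $\hat L<0$ and $\tilde L<0$ for every $\alpha<\alpha_0$. At each such level, all three permutation tests are biased for all large $n$.*

The sign in (i) comes from the classical Sonine–Pólya argument for Sturm–Liouville equations (Szegő, 1975, Section 7.31).

**Lemma 8.** *Let $F$ be the standard exponential or the $\chi_1^2$ law. Every eigenfunction $g$ of $h_F$ with eigenvalue $\lambda>0$ satisfies*
$$\mathbb E[Xg(X)]\;\mathbb E[h_F(X,X)g(X)]=\lambda^2\big(g(\infty)^2-g(0)^2\big)>0.$$

*Proof.* Let $f$ be the density. We have $\mathbb Eg(X)=0$, and differentiating the eigenvalue equation gives
$$\lambda g'(x)=\int_x^\infty g\,dF,\qquad\lambda g''=-fg.\tag{4.10}$$
So $|g'|\le C(1-F)^{1/2}$, and $g$ has a finite limit at infinity. It follows that $|g'|\le C(1-F)$. Also $g'(0)=0$.

For Lipschitz $\psi$, (4.10) gives $\mathbb E[\psi(X)g(X)]=\lambda\int_0^\infty\psi'g'$. For $\psi(x)=x$ this equals $\lambda(g(\infty)-g(0))$. For $\psi(x)=h_F(x,x)$ we have $\psi'=2F-1$, and integration by parts gives $\lambda(g(\infty)+g(0))$. This proves the equality.

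The function $g^2+\lambda g'^2/f$ has derivative $\lambda g'^2(1/f)'$. This is nonnegative and not identically zero, since $f'<0$. The limits of the function at zero and infinity are $g(0)^2$ and $g(\infty)^2$, because $(1-F)^2/f\to0$. ∎

For the exponential law, (4.10) reduces to Bessel's equation (compare Bergsma, 2006). If $j_k$ is the $k$th positive zero of $J_1$, the eigenvalues and normalized eigenfunctions are
$$\lambda_k=4/j_k^2,\qquad g_k(x)=J_0(j_ke^{-x/2})/|J_0(j_k)|.$$
In particular, $\lambda_1$ is simple, $g_1$ is strictly increasing, and $\lambda_k\|g_k\|_\infty=O(k^{-3/2})$.

**Lemma 9.** *For the standard exponential law, $\mathbb Eg_1(X)^3>0$.*

*Proof.* Let $x(w)$ be the inverse function of $g_1$, and put $\rho(w)=g_1'(x(w))$. For $w>0$, (4.10) gives
$$\rho(\pm w)^2=\rho(0)^2-\frac2{\lambda_1}\int_0^wz\,e^{-x(\pm z)}\,dz.$$
So $\rho(w)^2-\rho(-w)^2$ is positive and increasing wherever both terms are defined. Since $\rho$ vanishes at both ends of the range of $g_1$, that range extends further on the positive side. Integration by parts now gives
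$$\lambda_1\mathbb Eg_1^3=2\int_0^\infty g_1g_1'^2\,dx=2\int w\rho(w)\,dw>0.\qquad∎$$

*Proof of Theorem 4.* Let $w_k>0$ be the quantity in Lemma 8 for the $k$th eigenfunction. For $\nu=(k,l)$, the product $s_\nu\delta_\nu$ equals $-w_kw_l$ in Example 1 and $w_kw_l/2$ in Example 2. Since $p_\nu(c_\alpha;\tau)>0$, this proves (i).

In Example 1,
$$\sum_{\mu,\nu}\gamma_\mu\big|s_\nu\mathbb E_0[\xi_\mu^2\xi_\nu]\big|\le\sqrt I\sum_\mu\gamma_\mu\|\xi_\mu\|_\infty<\infty,$$
and $\sum|s_\nu\delta_\nu|<\infty$. Let $o=(1,1)$ index the largest eigenvalue. By Lemmas 8 and 9, the coefficient of $p_{oo}(c_\alpha)$ in both $\hat L$ and $\tilde L$ is
$$-\gamma_o\big(\mathbb E[Xg_1(X)]\,\mathbb Eg_1(X)^3\big)^2<0.$$

Each density in Theorem 3(i) is that of an independent sum $\gamma_o\chi_k^2+Q'$. Here $k=5$ for $p_{oo}$, and $k\in\{1,3\}$ for all the others. Its value at $x$ is
$$C_k\,e^{-x/(2\gamma_o)}\,\mathbb E\big[e^{Q'/(2\gamma_o)}(x-Q')^{k/2-1};\,Q'<x\big].$$
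The weights in $Q'$ are at most $\lambda_1\lambda_2<\gamma_o$, and their sum is uniformly bounded. So the measures $\mathbb E[e^{Q'/(2\gamma_o)};Q'\in\cdot\,]$ have uniformly bounded masses. They also have uniformly bounded densities, since every $Q'$ contains the independent summand $\sum_{\mu\ne o}\gamma_\mu N_\mu^2$.

Thus, as $x\to\infty$, $p_{oo}(x)$ has exact order $x^{3/2}e^{-x/(2\gamma_o)}$, while the other densities are uniformly $O(x^{1/2}e^{-x/(2\gamma_o)})$. Since $c_\alpha\to\infty$ as $\alpha\to0$, the negative term dominates. This proves (ii). ∎

**Example 3.** Bias can occur at every level. Take the density $1-\theta\cos(2\pi x)\cos(2\pi y)$ on the unit square, with $0\le\theta\le1/2$. The marginals are uniform, so $g_k(x)=\sqrt2\cos(k\pi x)$ and $g_k^2=1+g_{2k}/\sqrt2$. With $\nu=(2,2)$ we have $s=-\xi_\nu/2$, and only the term $\mu=(1,1)$ survives in $\hat L$. Hence $\hat L=-\frac14\gamma_\mu p_{\mu\nu}(c_\alpha)<0$ for every $\alpha$.

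## 5 Discussion

The covariance $\kappa$ increases with the dependence parameter in both the normal and the Gumbel family, yet the power functions behave differently. Under normality, sign symmetry removes the slope at independence, and the power of $\hat\phi$ is exactly monotone for large $n$. In Gumbel's family, the skewness of the leading eigenfunction makes the slope negative at small levels for large $n$.

The choice of estimator has no uniform answer. Under permutation calibration, $\kappa^*$ and $\hat\kappa$ are the same test, and Theorem 4 shows that neither this test nor that of $\tilde\kappa$ dominates the other. The two orderings agree with Table 1 of Kappara et al. (2022), although those simulations are not described as permutation tests. At their parameter value $0.25$, the reported powers of $\kappa^*,\tilde\kappa,\hat\kappa$ are $0.38,0.44,0.37$ for the exponential family, and $0.11,0.07,0.10$ for the chi-square family.

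Several questions remain open. We have not proved Theorem 1 for every $n$, and we give no numerical values for $n_0$ or $\alpha_0$. In particular, Theorem 4(ii) does not decide the level $0.05$. For $\tilde\kappa$, and for vectors, monotonicity is proved only away from perfect correlation. Monte Carlo tests that use a fixed number of permutations are not covered.

## Appendix

### A Background on random permutations

Let $\sigma$ be a uniform random permutation of $\{1,\dots,n\}$.

**(A1)** If $a_i$ and $b_j$ are centered vectors in Hilbert spaces, then $n^{-1/2}\sum_ia_i\otimes b_{\sigma(i)}$ has mean zero and covariance operator
$$\frac n{n-1}(\operatorname{av}_ia_i\otimes a_i)\otimes(\operatorname{av}_jb_j\otimes b_j).$$

**(A2)** Suppose that real arrays $\zeta$ have zero row and column sums, that $\operatorname{av}\zeta^2\to v$, and that $\operatorname{av}|\zeta|^3=O(1)$. Then $n^{-1/2}\sum_i\zeta_{i\sigma(i)}\Rightarrow N(0,v)$. See Hoeffding (1951) and Bolthausen (1984).

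**(A3)** Suppose that a Hilbert space valued function $G(\sigma)$ changes by at most $w$ under each transposition. Then, for an absolute constant $c>0$,
$$\mathbb P(\|G-\mathbb EG\|>x)\le2e^{-cx^2/(nw^2)}.$$
This is the martingale argument of Maurey (1979), combined with the Hilbert space martingale inequality of Pinelis (1994).

**Lemma 10.** *Suppose that the empirical marginals converge weakly to laws $F_1,F_2$ as in Section 2.2, and that their moments of each order stay bounded. Then, under $\mathbb P^\sigma$ and uniformly in $\omega\in[0,2]$, we have $T_\omega-T_0\to0$ in probability, $T_0\Rightarrow Q_0$ and $q\to c_\alpha$. In the setting of Section 4,*
$$(T_0,Z,D)\Rightarrow\Big(\sum\gamma_\mu N_\mu^2,\ \sum s_\mu N_\mu,\ \sum\delta_\mu N_\mu\Big).$$

*Proof.* The map $x\mapsto\Psi(x)\otimes\Psi(x)$ is continuous in trace norm and has linear growth. By (A1), the covariance operator of $W$ therefore converges in trace norm, so $W$ is tight. Likewise $D$ has bounded variance. Applying (A2) to linear functionals shows that $W$ has a Gaussian limit whose covariance operator has eigenvalues $\gamma_\mu$. The quantiles converge because $Q_0$ has positive density at $c_\alpha$.

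The same argument applies jointly to $(W,Z,D)$. On the line, the quadratic form of $h_F$ at a centered $g$ is $\int(\int_x^\infty g\,dF)^2dx$, which vanishes only for $g=0$. So the $\xi_\mu$ span all square integrable functions that are centered in each variable. This gives the stated representation of the limit. ∎
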